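# A Dichotomy for Data-Independent Convex Relaxations of Outlier-Robust Orthogonal Regression on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier-robust orthogonal regression seeks a point of a manifold that is orthogonal to as many data points as possible. Certifiable methods relax either truncated least squares or the weighted least squares step of a reweighting scheme, with the data entering only the cost. We ask on which manifolds such a relaxation can succeed for every input.

For smooth irreducible algebraic submanifolds of the sphere, of dimension at least four and codimension at least two in their span, we give a complete answer. If the manifold is a one-parameter family of great spheres, an exact semidefinite relaxation exists. Otherwise no semidefinite or hyperbolic relaxation, of any size, approximates the optimal value within a constant factor, even at arbitrarily high signal-to-noise ratio. With quadrics as the only further exact case, the dichotomy extends to irreducible, possibly singular varieties of Gauss rank at least three that are not locally convex hypersurfaces. The positive half rests on a new matrix version of Scheiderer's theorem on convex hulls of curves.

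As an application, we consider weighted essential matrix estimation with free translation and with the rotation in a compact semialgebraic set. It has an exact relaxation if that set has dimension at most one, and no constant-factor relaxation otherwise.

## 1 Introduction

Given unit vectors $\mathcal Y=[y_1,\dots,y_L]\in\mathbb R^{D\times L}$ and a model set $\mathcal M\subset\mathbb S^{D-1}$, *Outlier-Robust Orthogonal Regression* (OR²) minimizes $\|\mathcal Y^\top b\|_0$ over $b\in\mathcal M$ (Anonymous). Two problems underlie the methods that respect the constraint:

$$\min_{b\in\mathcal M}\ \sum_{j=1}^L w_j(y_j^\top b)^2,\tag{OR²-WLS}$$

$$\min_{b\in\mathcal M,\ \theta\in\{0,1\}^L}\ \sum_{j=1}^L \theta_j(y_j^\top b)^2+(1-\theta_j)c^2.\tag{OR²-TLS}$$

The first, with weights $w_j>0$, is the step of iteratively reweighted least squares (IRLS). The convergence theorem for IRLS in (Anonymous) assumes that this step is solved globally, and points to semidefinite programming (SDP) for doing so. The second is truncated least squares with threshold $c>0$. For fixed data and small $c$ it has the same minimizers as OR².

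Two instances show that the geometry of $\mathcal M$ matters.

**OR² over the Sphere.** Here (OR²-WLS) is an eigenvalue problem, and replacing $bb^\top$ by a positive semidefinite matrix loses nothing. This remains true after adding one homogeneous quadratic constraint.

**OR² over the Essential Manifold.** Here $b$ is a matrix $[t]_\times R$. If the vertical direction is known, $R$ depends on one angle, and the problem is a one-parameter family of eigenvalue problems (Ding et al., 2021). For unrestricted $R$, SDP relaxations are tight in experiments (Briales et al., 2018; Zhao, 2022), but tightness is proved only near noiseless inputs.

This raises a question about the whole framework: *which manifolds admit a convex relaxation that always works?*

**Contributions.** We study relaxations whose feasible set does not depend on the data. Their size and auxiliary variables are unrestricted.

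- *Classification:* Let $\mathcal M$ be irreducible algebraic, of Gauss rank at least three, and not a locally convex hypersurface. Then an exact SDP exists if and only if a constant-factor relaxation exists, if and only if $\mathcal M$ is a quadric or a one-parameter family of great spheres (Theorem 1).
- *Obstruction:* Off quadrics, one indefinite second fundamental form of rank at least three rules out every constant factor (Theorem 3).
- *Construction:* Every semialgebraic one-parameter family of linear matrix inequalities has a finite semidefinite representation (Theorem 4).
- *Application:* For weighted relative pose with free translation, the boundary lies exactly between one and two rotational degrees of freedom (Theorem 6).

## 2 Prior Art: Exactness of Convex Relaxations

We review two lines of work.

**Relaxations in Geometric Vision.** SDP relaxations are used for least squares (Briales et al., 2018; Zhao, 2022) and for truncated least squares (Yang & Carlone, 2022; Peng et al., 2022). Cifuentes et al. (2022) prove tightness near nondegenerate noiseless inputs. Blekherman et al. (2016) show that the *first* sum-of-squares relaxation is exact precisely on varieties of minimal degree, and Brynte et al. (2022) use this to find non-tight rotation problems. These results concern given relaxations and leave open whether a larger one would succeed.

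**Spectrahedral Shadows.** A spectrahedral shadow is a linear image of the feasible set of an SDP. Convex bodies with nonsingular, positively curved algebraic boundary are shadows (Helton & Nie, 2009), and so are closed convex hulls of semialgebraic curves (Scheiderer, 2018b). Scheiderer (2018a) gave the first convex semialgebraic sets that are not. Later examples come from separable states (Fawzi, 2021), Grassmannians (Bettiol et al., 2021) and polynomials with prescribed monomials (Bodirsky et al., 2022). These negative results exclude exact SDPs for particular families. We classify general manifolds and also exclude approximation.

Several of our tools come from this literature. Certificates are extracted from a lift as in Gouveia et al. (2013), and the use of their generic smoothness is due to Scheiderer (2018a). Gouveia & Netzer (2011) showed that singular points obstruct polynomial certificates, and our choice of cusps was suggested by a polynomial of Stengle (1979). The use of valuation rings to bound degrees follows Scheiderer (2018b). The differential geometry in Lemma 10 and §B.3 is classical (Griffiths & Harris, 1979; Nomizu & Pinkall, 1988), and we prove the forms we need.

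## 3 Formulation

We specify the model sets (§3.1) and then the relaxations (§3.2).

### 3.1 Set up: Model Sets, Assumptions, Notations

Throughout, $\mathcal M\subset\mathbb S^{D-1}$ is compact and semialgebraic. The costs are even in $b$, so we take $\mathcal M=-\mathcal M$. The classification needs one more assumption.

**Assumption 1 (Irreducible algebraic model).** There is an irreducible algebraic cone $\mathcal V\subset\mathbb C^D$, defined over $\mathbb R$, such that $\mathcal M$ is the closure of the set $\mathcal M^\circ$ of real unit vectors that are smooth points of $\mathcal V$. Moreover, $\mathcal M$ spans $\mathbb R^D$.

We write $d=\dim\mathcal M$ and call $D-1-d$ the codimension. Every nonempty open subset of $\mathcal M^\circ$ generates a Zariski dense subcone of $\mathcal V$.

**Notations.** A $d$-dimensional *quadric* is the set of unit zeros of a nonzero quadratic form on a $(d+2)$-dimensional subspace. We call $\mathcal M$ *ruled* if
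$$\mathcal M=\bigcup_{E\in\Gamma}E\cap\mathbb S^{D-1}$$
for a compact semialgebraic family $\Gamma$ of linear subspaces with $\dim\Gamma\le1$. The singular values of $\mathcal Y$ are $\sigma_1\ge\dots\ge\sigma_D$. For standard semialgebraic facts we refer to Bochnak et al. (1998). In particular, smooth semialgebraic manifolds are analytic.

### 3.2 Relaxations

A closed convex cone $\mathcal K$ is *amenable* if every face $F$ has a constant $\kappa_F$ with
$$\operatorname{dist}(X,F)\le\kappa_F\operatorname{dist}(X,\mathcal K)\qquad\text{for all }X\in\operatorname{span}F.\tag{1}$$
All hyperbolicity cones are amenable (Lourenço et al., 2021). They include the polyhedral, second-order and semidefinite cones, and some of them have no semidefinite lift (OpenAI, 2026).

Fix $L$, and also $c$ in the case of (OR²-TLS). A **relaxation** consists of:

1. a set $\mathcal S=\mathcal K\cap\mathcal L$, where $\mathcal K\subset\mathbb R^n$ is a semialgebraic amenable cone and $\mathcal L$ is an affine subspace;
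2. a point of $\mathcal S$, called the lift, for each feasible $b$ or $(b,\theta)$;
3. for each input, an affine function on $\mathcal S$ that equals the cost at every lift.

Items 1 and 2 do not depend on the input. Let $\operatorname{relax}$ be the infimum of the affine function over $\mathcal S$, and let $\operatorname{opt}$ be the true optimal value. Then $\operatorname{relax}\le\operatorname{opt}$.

The relaxation is *exact* if equality always holds. It has *finite ratio* if $\operatorname{opt}\le\kappa\operatorname{relax}$ for some $\kappa>0$ and all inputs.

*Remark 1.* The definition covers every fixed level of the moment hierarchy, in any polynomial parametrization, with any data-independent redundant constraints.

## 4 Theoretical Analysis

We introduce the relevant curvature quantities (§4.1), state the classification (§4.2), and then give its two halves in greater generality (§4.3). Proofs are in Appendix B.

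### 4.1 Geometric Quantities

Suppose $\mathcal M$ is a manifold near $p$, and let $\mathrm{II}$ be its second fundamental form in the sphere. Define the space of *second fundamental forms*
$$\mathcal Q_p:=\{x\mapsto\langle\nu,\mathrm{II}(x,x)\rangle:\ \nu\perp p,\ \nu\perp T_p\mathcal M\}.$$
These are the Hessians at $p$ of those residuals $b\mapsto\nu^\top b$ that vanish there together with their derivative.

Let $r_p$ be the codimension in $T_p\mathcal M$ of the common kernel of $\mathcal Q_p$. Under Assumption 1, the *Gauss rank* of $\mathcal M$ is $\max_{p\in\mathcal M^\circ}r_p$. Since $r_p$ is the rank of the derivative of the rational map $p\mapsto T_p\mathcal V$, the maximum is attained on a dense open set.

We call $\mathcal M$ a *locally convex hypersurface* if it has codimension one and every form in $\mathcal Q_p$, $p\in\mathcal M^\circ$, is semidefinite.

### 4.2 The Classification

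**Theorem 1.** *Let $\mathcal M$ satisfy Assumption 1, have Gauss rank at least three, and not be a locally convex hypersurface. The following are equivalent.*

*(i) (OR²-WLS) and (OR²-TLS) have exact semidefinite relaxations for all $L$ and $c$.*

*(ii) One of the two problems has a relaxation of finite ratio for some $L\ge D$ and $c>0$.*

*(iii) $\mathcal M$ is a quadric or is ruled.*

Thus neither more general cones nor a constant-factor loss enlarges the class of tractable manifolds. For smooth manifolds the curvature hypotheses follow from dimensions.

**Corollary 2.** *Let $\mathcal M$ satisfy Assumption 1 and be a smooth manifold of dimension at least four and codimension at least two. Then (i) and (ii) each hold if and only if $\mathcal M$ is ruled.*

### 4.3 Obstruction and Construction

The obstruction is local and does not need Assumption 1.

**Theorem 3.** *Let $U$ be a relatively open subset of $\mathcal M$ that is a connected smooth semialgebraic manifold, not contained in a quadric of its own dimension. Suppose that for some $p\in U$, the space $\mathcal Q_p$ contains an indefinite form of rank at least three.*

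*Then for every relaxation of either problem with $L\ge D$, and every $\eta>0$, there are $b^*\in U$ and an unweighted dataset $\mathcal Y$ with*
$$\|\mathcal Y^\top b^*\|_2\le\eta\,\sigma_{D-1}(\mathcal Y),\qquad\operatorname{opt}>0,\qquad\operatorname{relax}\le\eta\operatorname{opt}.$$

*Remark 2.* The proof finds a linear section of $\mathcal M$ with a cusp. Heavily weighted inliers confine $b$ to this section, and the other data fit a point at distance about $\delta$ beyond its tip. The optimum is of order $\delta^2$, but the relaxation certifies only $O(\delta^3)$. The hard inputs are therefore skewed inliers with little noise, the regime in which the manifold constraint is most useful.

The construction follows from a general theorem. Its case $k=1$ is, by duality, the theorem of Scheiderer (2018b).

**Theorem 4.** *Let $\Gamma$ be a semialgebraic set of dimension at most one whose elements are tuples $(F_1,\dots,F_m)$ of real symmetric $k\times k$ matrices. Then*
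$$\Big\{x\in\mathbb R^m:\ \sum_ix_iF_i\succeq0\ \text{ for all }(F_1,\dots,F_m)\in\Gamma\Big\}$$
*is a spectrahedral shadow. Consequently, both problems have exact semidefinite relaxations on every ruled $\mathcal M$.*

Neither curvature hypothesis of Theorem 1 can be dropped. The Veronese surface has Gauss rank two and is neither a quadric nor ruled. It still satisfies (i), by Hilbert's theorem on ternary quartics. For convex hypersurfaces we have the following.

**Proposition 5.** *Let $g$ be a polynomial such that $K=\{g\ge0\}\subset\mathbb R^{D-1}$ is a convex body, $\nabla g\ne0$ on $\{g=0\}$, and $\partial K$ is positively curved. Then (OR²-WLS) on $\{\pm(1,x)/\|(1,x)\|:x\in\partial K\}$ has a semidefinite relaxation of finite ratio.*

## 5 Application: Essential Matrix Estimation

For a nonempty compact semialgebraic set $\mathcal R\subset\mathbb{SO}(3)$ of admissible rotations, put
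$$\mathcal M_E(\mathcal R):=\{[t]_\times R/\sqrt2:\ t\in\mathbb S^2,\ R\in\mathcal R\}.$$
A correspondence $(z,z')$ has residual $z^\top Ez'$, so the data have a special form. The dichotomy survives this restriction.

**Theorem 6.** *If $\dim\mathcal R\le1$, both problems on $\mathcal M_E(\mathcal R)$ have exact semidefinite relaxations. If $\dim\mathcal R\ge2$, no relaxation of (OR²-WLS) has finite ratio, even on inputs consisting of twelve weighted correspondences.*

So a camera whose orientation is driven by an algebraic mechanism with one degree of freedom admits an exact SDP, while a pan-tilt camera does not. Appendix A treats the other manifolds that motivate OR².

## 6 Conclusion and Discussion

Under the hypotheses of Theorem 1, a data-independent relaxation can solve the IRLS step on every input exactly when the manifold is a quadric or is ruled. On the other manifolds, a guarantee of tightness must restrict the data.

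The results have several limits.

- We do not classify varieties of Gauss rank at most two, or locally convex hypersurfaces.
- Theorem 4 gives no explicit size bound. The resulting SDP is independent of $L$ for (OR²-WLS), but has $2^L$ blocks for (OR²-TLS).
- The negative results concern worst-case inputs and do not cover constraints that depend on the data.

## References

Anonymous. Outlier-robust orthogonal regression on manifolds. Manuscript under double-blind review.

R. Bettiol, M. Kummer, R. Mendes. Convex algebraic geometry of curvature operators. *SIAM J. Appl. Algebra Geom.*, 2021.

G. Blekherman, G. Smith, M. Velasco. Sums of squares and varieties of minimal degree. *J. Amer. Math. Soc.*, 2016.

J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

M. Bodirsky, M. Kummer, A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312, 2022.

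J. Briales, L. Kneip, J. Gonzalez-Jimenez. A certifiably globally optimal solution to the non-minimal relative pose problem. *CVPR*, 2018.

L. Brynte, V. Larsson, J. Iglesias, C. Olsson, F. Kahl. On the tightness of semidefinite relaxations for rotation estimation. *J. Math. Imaging Vis.*, 2022.

D. Cifuentes, S. Agarwal, P. Parrilo, R. Thomas. On the local stability of semidefinite relaxations. *Math. Program.*, 2022.

Y. Ding, D. Barath, J. Yang, H. Kong, Z. Kukelova. Globally optimal relative pose estimation with gravity prior. *CVPR*, 2021.

H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension 3×2. *Comm. Math. Phys.*, 2021.

D. Ferus. Totally geodesic foliations. *Math. Ann.*, 1970.

J. Gouveia, T. Netzer. Positive polynomials and projections of spectrahedra. *SIAM J. Optim.*, 2011.

J. Gouveia, P. Parrilo, R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 2013.

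P. Griffiths, J. Harris. Algebraic geometry and local differential geometry. *Ann. Sci. ÉNS*, 1979.

J. W. Helton, J. Nie. Sufficient and necessary conditions for semidefinite representability of convex hulls and sets. *SIAM J. Optim.*, 2009.

B. Lourenço, V. Roshchina, J. Saunderson. Hyperbolicity cones are amenable. arXiv:2102.06359, 2021.

K. Nomizu, U. Pinkall. Cubic form theorem for affine immersions. *Results Math.*, 1988.

OpenAI. Hyperbolicity cones without semidefinite lifts. Preprint, github.com/openai/math, 2026.

L. Peng, M. Fazlyab, R. Vidal. Semidefinite relaxations of truncated least-squares in robust rotation search: tight or not. *ECCV*, 2022.

C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.*, 2018a.

C. Scheiderer. Semidefinite representation for convex hulls of real algebraic curves. *SIAM J. Appl. Algebra Geom.*, 2018b.

The Stacks Project. stacks.math.columbia.edu.

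G. Stengle. Integral solution of Hilbert's seventeenth problem. *Math. Ann.*, 1979.

J. Sturm, S. Zhang. On cones of nonnegative quadratic functions. *Math. Oper. Res.*, 2003.

H. Yang, L. Carlone. Certifiably optimal outlier-robust geometric perception. *IEEE TPAMI*, 2022.

J. Zhao. An efficient solution to non-minimal case essential matrix estimation. *IEEE TPAMI*, 2022.

## A More on Applications

Theorem 3 applies to the following sets, normalized and closed up, with arbitrary unit vectors as data. None lies in a quadric of its own dimension. Each either has codimension at least two in its span or is a determinant hypersurface of degree at least three.

For each set we exhibit an indefinite form of rank at least three. It may be computed in a parametrization at a generic point, where the parametrization is a submersion.

**Matrices of size $m\times n$ and rank at most $k$, with $1\le k<m\le n$ and $m\ge3$.** Near $\operatorname{diag}(I_k,0)$, the lower right block is $CA^{-1}B$ in terms of the other three blocks. The sum of its diagonal entries gives an indefinite form of rank $2k(m-k)\ge4$. In the remaining case $m=2$, the set is ruled.

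**Rotations.** At $R=\exp[\omega]_\times$, the residual $R_{11}+R_{22}-2R_{33}$ has quadratic part $\frac12(\omega_1^2+\omega_2^2)-\omega_3^2$.

**Calibrated trifocal tensors.** The tensor is $(l^\top R_1x)(l'^\top t_2)-(l^\top t_1)(l'^\top R_2x)$. Evaluate it at $l\perp t_1,R_1x$ and $l'\perp t_2,R_2x$. All four factors vanish, with independent differentials, so the form is indefinite of rank four.

**Products of $k\ge3$ real linear forms in at least three variables.** Add the evaluations at a generic point $a$ of $\{\ell_1=\ell_2=0\}$ and a generic point $a'$ of $\{\ell_1=\ell_3=0\}$. The form is a combination of $\dot\ell_1(a)\dot\ell_2(a)$ and $\dot\ell_1(a')\dot\ell_3(a')$ with nonzero coefficients, so it is indefinite of rank four.

## B Proofs

### B.1 Proof of the Obstruction

Fix a relaxation. The cone $\hat{\mathcal K}=\mathcal K\times\mathbb R_+$ is again amenable. We use amenability through the following property.

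**(E)** A functional $A$ on the span of a face $F$ of $\hat{\mathcal K}$, nonnegative on $F$, extends to an element of $\hat{\mathcal K}^*$ of norm at most $\kappa_F\|A\|$.

Indeed, (1) gives $-A(X)\le\kappa_F\|A\|\operatorname{dist}(X,\hat{\mathcal K})$ on $\operatorname{span}F$. The right side is sublinear, so the Hahn–Banach theorem applies.

For an input, let $f$ denote its least squares cost on $\mathcal M$. For (OR²-TLS) this is the cost with all $\theta_j=1$.

**Lemma 7 (Certificates).**

*(a) An affine function that is nonnegative on $\mathcal S$ agrees there with $X\mapsto\langle A,(X,1)\rangle$ for some $A\in\hat{\mathcal K}^*$.*

*(b) There is a semialgebraic map $\xi:\mathcal M\to\hat{\mathcal K}$ such that the cone $\mathcal C=\{\langle A,\xi(\cdot)\rangle:A\in\hat{\mathcal K}^*\}$ contains $f-\operatorname{relax}$ for every input with $\operatorname{relax}>-\infty$.*

*(c) For each nonempty $Z\subset\mathcal M$ there are $b_1,\dots,b_m\in Z$ and $\kappa$ such that every $\varphi\in\mathcal C$ agrees on $Z$ with some $\langle A,\xi\rangle$, where $A\in\hat{\mathcal K}^*$ and $\|A\|\le\kappa\sum_i\varphi(b_i)$.*

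*Proof.* (a) Put $\hat{\mathcal L}=\operatorname{span}(\mathcal L\times\{1\})$. The homogenized function is nonnegative on $\hat{\mathcal K}\cap\hat{\mathcal L}$, because the points with last coordinate zero are recession directions of $\mathcal S$. Let $F$ be the smallest face containing this intersection. Then $\hat{\mathcal L}$ meets the relative interior of $F$. By conic duality, the function agrees on $\hat{\mathcal L}$ with a functional that is nonnegative on $F$. Apply (E).

(b) By (a), each input gives an $A$ with $\langle A,(X_b,1)\rangle=f(b)-\operatorname{relax}$, where $X_b$ is the lift of $b$ (with all $\theta_j=1$). The pairs $(A,f-\operatorname{relax})$ span a finite-dimensional space. Hence the set of $(b,X)\in\mathcal M\times\hat{\mathcal K}$ satisfying all the equations $\langle A,X\rangle=f(b)-\operatorname{relax}$ is semialgebraic. It projects onto $\mathcal M$, so it has a semialgebraic section $\xi$.

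(c) Choose the $b_i$ so that the $\xi(b_i)$ span $\operatorname{span}\xi(Z)$. Their sum $X_0$ is in the relative interior of the cone generated by $\xi(Z)$. So the face $F$ having $X_0$ in its relative interior contains $\xi(Z)$. A functional that is nonnegative on $F$ has norm on $\operatorname{span}F$ at most a constant times its value at $X_0$. Apply (E). □

Suppose $\mathcal M$ is a manifold near $p$, and let $\Lambda$ be a linear subspace. The section $Z=\mathcal M\cap\Lambda$ has a *cusp* at $p$ if, in an analytic chart centered at $p$, it is locally the image of an analytic arc
$$\gamma(s)=s^2v_2+s^3v_3+s^4v_4+O(s^5),\qquad v_2\ne0.$$
Let $q_\delta\in\mathcal M$ be the point with coordinates $-\delta v_2+\delta^2v_4$.

**Lemma 8 (Cusps create gaps).** *Suppose $Z$ has a cusp at $p$ and $\xi$ is smooth near $p$. Let $h$ be a positive semidefinite quadratic form with kernel $\Lambda$. Let $g_\delta$ be positive semidefinite forms with $g_\delta(q_\delta)=0$ that converge, as $\delta\to0$, to a form with kernel $\mathbb Rp$.*

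*There are $c_1,c_2>0$ such that, for small $\delta>0$ and $w$ large depending on $\delta$, the form $f=wh+g_\delta$ satisfies*
$$\min_{\mathcal M}f\ge c_1\delta^2,\qquad\text{and}\qquad f-\rho\in\mathcal C\ \Longrightarrow\ \rho\le c_2\delta^3.$$

*Proof.* In the chart, $\langle v_2,\gamma(s)\rangle\ge0$ for small $s$, while $\langle v_2,q_\delta\rangle\le-\delta\|v_2\|^2/2$. So $\pm q_\delta$ are at distance at least a constant times $\delta$ from $Z$. The second smallest eigenvalue of $g_\delta$ is bounded below, so $\min_Zg_\delta\ge2c_1\delta^2$. By compactness, $\min_{\mathcal M}f\to\min_Zg_\delta$ as $w\to\infty$. This proves the first claim.

Now let $f-\rho\in\mathcal C$ with $\rho>0$. Then $\rho\le g_\delta(p)$. On $Z$ this function equals $g_\delta-\rho$, which is bounded independently of $w$ and $\delta$. Lemma 7(c) gives a uniformly bounded $A\in\hat{\mathcal K}^*$ such that
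$$\psi:=\langle A,\xi\rangle-g_\delta+\rho$$
vanishes on $Z$. The $C^3$ norm of $\psi$ near $p$ is uniformly bounded.

The coefficients of $1$, $s^2$ and $s^4$ in the identity $\psi(\gamma(s))=0$ give
$$\psi(0)=0,\qquad D\psi(0)v_2=0,\qquad D\psi(0)v_4+\tfrac12D^2\psi(0)(v_2,v_2)=0.$$
Hence $\psi(q_\delta)=O(\delta^3)$ by Taylor's formula. But $\psi(q_\delta)=\langle A,\xi(q_\delta)\rangle+\rho\ge\rho$. □

We recognize cusps as follows.

**(C)** Suppose that near $p$, $Z$ is the zero set of an analytic function on an analytic surface in $\mathcal M$ with coordinates $(\alpha,\beta)$. Suppose its Taylor series begins with $a\beta^2$, $a\ne0$, and has a nonzero $\alpha^3$ coefficient. Then $Z$ has a cusp at $p$.

Indeed, the Morse lemma with a parameter brings the function to the form $\pm(\tilde\beta^2-\tilde\alpha^3)$, whose zero set is $\{(s^2,s^3)\}$.

Near a manifold point $p$, choose linear coordinates in which the cone over $\mathcal M$ is generated by $(1,t,\Phi(t))$, $t\in\mathbb R^d$, where $\Phi=\Phi_2+\Phi_3+\cdots$ with $\Phi_i$ homogeneous of degree $i$. The forms $\langle\nu,\Phi_2\rangle$ represent $\mathcal Q_p$.

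Call $x$ *null* for a form $q$ if $q(x,x)=0$ and $q(x,\cdot)\ne0$. An indefinite $q$ of rank at least three is irreducible and changes sign. So it divides every polynomial that vanishes on its null vectors.

**Lemma 9 (Curvature creates cusps).** *Let $q=\langle\nu,\Phi_2\rangle$ be indefinite of rank at least three. If $\dim\mathcal Q_p\ge2$, or if $q$ does not divide $\langle\nu,\Phi_3\rangle$, then some linear section has a cusp at $p$.*

*Proof.* There is a null vector $x$ with $\Phi_2(x)\ne0$ in the first case, and with $\langle\nu,\Phi_3(x)\rangle\ne0$ in the second. On the hyperplane $q(x,\cdot)=0$, the form $q$ has rank $\operatorname{rank}q-2\ge1$. Choose $y$ in this hyperplane with $q(y,y)\ne0$.

Write $t=\alpha x+\beta y+t'$ with $t'$ in a complement $T'$ of $\operatorname{span}(x,y)$. For a linear map $J$ into $T'$, consider the equations
$$t'=J\Phi(t),\qquad\langle\nu,\Phi(t)\rangle=0.$$
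They are linear in the ambient coordinates, so they define a linear section.

The first equation defines a surface with coordinates $(\alpha,\beta)$, on which $t'=J\Phi_2(\alpha x+\beta y)$ up to cubic terms. On this surface $\langle\nu,\Phi\rangle$ begins with $q(y,y)\beta^2$, and its $\alpha^3$ coefficient is
$$\langle\nu,\Phi_3(x)\rangle+2q\big(x,J\Phi_2(x)\big).$$
The functional $q(x,\cdot)$ is nonzero on $T'$. So in the first case a suitable $J$ makes the coefficient nonzero, and in the second case $J=0$ does. Apply (C). □

**Lemma 10 (One second fundamental form).** *Let $U'$ be a small connected open piece of a $d$-dimensional analytic submanifold of the sphere. Suppose each $\mathcal Q_p$, $p\in U'$, is spanned by one form of rank at least three.*

*(a) $U'$ lies in a subspace of dimension $d+2$.*

*(b) Write $U'$ in an affine chart of this subspace as a graph $z=\phi(t)$. If $D^2\phi(x,x)$ divides $D^3\phi(x,x,x)$ at every $t$, then $U'$ lies in a $d$-dimensional quadric.*

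*Proof.* (a) Write $\mathrm{II}=h\,n$ with a unit normal field $n$. The Codazzi equation gives $h(Y,Z)\nabla^\perp_Xn=h(X,Z)\nabla^\perp_Yn$. Since $h$ has rank at least two, $\nabla^\perp n=0$. So $\operatorname{span}(p,T_pU',n)$ is constant.

(b) Put $h=D^2\phi$ and write $D^3\phi(x,x,x)=3\lambda(x)h(x,x)$ with an analytic one-form $\lambda$. Polarizing,
$$D^3\phi(x,x,y)=\lambda(y)h(x,x)+2\lambda(x)h(x,y).$$
Differentiate the first identity along $y$ and the second along $x$, and compare. With $S(x,y)=(\partial_x\lambda)(y)-\lambda(x)\lambda(y)$, this gives
$$\big(3S(y,x)-S(x,y)\big)\,h(x,x)=2S(x,x)\,h(x,y).$$
As $h(x,x)$ is irreducible, $S(x,x)=\mu h(x,x)$ for a function $\mu$. Then $3S(y,x)-S(x,y)=2\mu h(x,y)$, and exchanging $x$ and $y$ gives $S=\mu h$.

In particular $\lambda$ is closed. Write $\lambda=-du/u$ with $u>0$. Then $D^2u=-\kappa D^2\phi$ with $\kappa=\mu u$. Symmetry of third derivatives gives $\kappa_k\phi_{ij}=\kappa_j\phi_{ik}$, so $\kappa$ is constant. Hence $u=a-\kappa\phi$ with $a$ affine.

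Along every line,
$$(a\phi-\kappa\phi^2/2)'''=u\phi'''+3u'\phi''=0.$$
So $az-\kappa z^2/2$ equals a quadratic polynomial in $t$ on the graph. This equation is nontrivial, because its $z$-derivative there is $u\neq0$. □

**Proof of Theorem 3.** The curvature hypothesis holds on an open subset of $U$. Shrink it so that $\dim\mathcal Q_p$ is constant. If this dimension is at least two, Lemma 9 applies at every point.

If it is one, note that no open piece of $U$ lies in a $d$-dimensional quadric, by analyticity. By Lemma 10, divisibility fails at some point, hence on an open set, and Lemma 9 applies there.

A semialgebraic map is smooth on a dense open set. So we can choose a point $b^*=p$ near which $\xi$ is smooth and at which a section $\mathcal M\cap\Lambda$ has a cusp. Apply Lemma 8 with
$$h=\operatorname{dist}(\cdot,\Lambda)^2,\qquad g_\delta(b)=\|b\|^2-\langle q_\delta,b\rangle^2.$$
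The matrix $C$ of $f$ has second smallest eigenvalue at least $1$, and $f(p)=O(\delta^2)$.

Since $L\ge D$, the Schur–Horn theorem gives $L$ unit vectors with $\mathcal Y\mathcal Y^\top=\tau C$, where $\tau=L/\operatorname{tr}C\le L$. For small $\delta$ we have $\tau\min_{\mathcal M}f<c^2$. Setting any $\theta_j=0$ costs at least $c^2$, so $\operatorname{opt}=\tau\min_{\mathcal M}f$ in both problems. Lemmas 7(b) and 8 now give
$$\operatorname{opt}\ge\tau c_1\delta^2,\qquad\operatorname{relax}\le\tau c_2\delta^3,\qquad\|\mathcal Y^\top b^*\|_2=O(\delta)\,\sigma_{D-1}(\mathcal Y).$$
Take $\delta$ small. □

### B.2 Proof of the Construction

For a finite-dimensional space $W$ of real functions on a set, let $\Sigma(W)$ be the cone of sums $\sum_iu_iu_i^\top$, where the vectors $u_i$ have entries in $W$. It is the image of a semidefinite cone under a linear map that kills no nonzero element of that cone. So it is a closed spectrahedral shadow.

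Put $\mathbb I=[-1,1]$. A *Nash function* here is a semialgebraic function that is analytic near $\mathbb I$. We use two known facts.

**(S)** For each finite-dimensional space $V$ of Nash functions, there is a $W$ such that $\Sigma(W)$ contains every element of $V$ that is nonnegative on $\mathbb I$.

Indeed, Scheiderer (2018b) proves that the convex hull of a compact semialgebraic set of dimension at most one is a spectrahedral shadow. Apply this to the curve traced by a basis of $V$. By Lemma 7(a), each nonnegative element has the form $\langle A,X(t)\rangle=\|A^{1/2}X(t)^{1/2}\|_F^2$, with $X(t)\succeq0$ fixed.

**(F)** Polynomial matrices of bounded degree that are positive semidefinite on $\mathbb I$ lie in a single $\Sigma(W)$. This is the matrix Fejér–Riesz theorem with $t=\cos\vartheta$.

We first treat matrices whose determinant stays away from the zero function.

**Lemma 11.** *Let $V$ be a finite-dimensional space of Nash functions, and let $H_0$ be a symmetric $r\times r$ matrix over $V$ with $\det H_0\not\equiv0$. There are an open ball $\mathcal B$ around $H_0$, in the space of such matrices, and a space $W$ such that every $H\in\mathcal B$ that is positive semidefinite on $\mathbb I$ lies in $\Sigma(W)$.*

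*Proof.* Choose a solid ellipse $\Omega\subset\mathbb C$ with foci $\pm1$ such that the elements of $V$ are holomorphic near $\overline\Omega$ and $\det H_0$ has no zero on $\partial\Omega$.

For $H$ in a small ball, $f=\det H$ has a fixed number of zeros in $\Omega$, and they stay away from $\partial\Omega$. Let $\pi$ be the real monic polynomial with these zeros. Then $|f|$ and $|\pi|$ are uniformly bounded above and below on $\partial\Omega$. By the maximum principle, $\pi/f$ is uniformly bounded in $\Omega$.

Since $H$ is bounded, there is a uniform $\epsilon>0$ with $H\succeq2r\epsilon fI$ on $\mathbb I$. For an entry $\phi$ of $H-r\epsilon fI$, put
$$\psi(t)=\frac1{2\pi_0 i}\oint_{\partial\Omega}\frac{\phi(\zeta)\,d\zeta}{\pi(\zeta)(\zeta-t)},$$
where $\pi_0=3.14\ldots$ is the circle constant. By Cauchy's formula, $\phi-\pi\psi$ is a polynomial of degree less than $\deg\pi$.

The function $\psi$ is real on $\mathbb I$ and uniformly bounded on a smaller ellipse. So it can be approximated on $\mathbb I$, to any prescribed accuracy, by a real polynomial whose degree does not depend on $H$. We obtain a symmetric polynomial matrix $G$ of bounded degree with
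$$H=G+r\epsilon fI+E,\qquad|E_{ij}|\le\epsilon f\ \text{ on }\mathbb I.$$
Then $G\succeq0$ on $\mathbb I$, so (F) applies to $G$. The remainder is
$$r\epsilon fI+E=\sum_i(\epsilon f+E_{ii})e_ie_i^\top+\sum_{i<j}\sum_\pm\frac{\epsilon f\pm E_{ij}}2(e_i\pm e_j)(e_i\pm e_j)^\top.$$
Its coefficients are nonnegative on $\mathbb I$ and lie in a fixed finite-dimensional space of Nash functions. So (S) applies to them. □

The difficulty is that a normalized matrix can approach one whose determinant vanishes identically. The next lemma removes this degeneration.

Let $A$ be the coordinate ring of a smooth irreducible affine real curve with a real point. The curve is geometrically irreducible, so $A\otimes_{\mathbb R}\Bbbk$ is a Dedekind domain for every field $\Bbbk\supset\mathbb R$. The fraction field of $A$ is formally real.

Let $R\supset\mathbb R$ be a real closed field. Let $B\subset R$ be the valuation ring of elements bounded by a real number, and $\mathfrak m$ its ideal of infinitesimals. Put $T=A\otimes B$ and $T_R=A\otimes R$, so that $T/\mathfrak mT=A$.

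**Lemma 12.** *Let $F$ be a symmetric $k\times k$ matrix over $T_R$ with $\det F\ne0$. There are matrices $G,S,Y$ over $T_R$ such that $H=SFS^\top+YY^\top$ has entries in $T$,*
$$F=GHG^\top,\qquad\text{and}\qquad\det H\notin\mathfrak mT.$$

*Proof.* Let $O$ be the localization of $T$ at the prime $\mathfrak mT$. Expand a nonzero element of $T_R$ in a real basis of $A$ and divide by its largest coefficient. This shows that every nonzero element of the fraction field of $T$ is a positive element of $R$ times a unit of $O$, and that $O\cap T_R=T$.

Diagonalize $F$ over the fraction field and absorb square roots of positive constants. We get $F=P\Delta P^\top$, where $\Delta$ is diagonal with entries that are units of $O$. Multiplying $F$ by a positive constant does not affect the claim, so we may assume that $P$ has entries in $O$.

Write $P^{-1}=(\epsilon s)^{-1}\Psi$, with $\Psi$ over $T$, $s\in T\setminus\mathfrak mT$ and $0\ne\epsilon\in B$. Define
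$$N:=\{g\in T^k:P^{-1}g\in O^k\}=\{g\in T^k:\Psi g\in\epsilon T^k\}.$$

*The module $N$ is finitely generated and projective.* It is isomorphic to the kernel of the map $T^{2k}\to T^k$, $(g,x)\mapsto\Psi g-\epsilon x$. The kernel and the image of this map are torsion-free over the valuation ring $B$, hence flat over $B$.

A finitely generated module over a finite-type $B$-algebra that is flat over $B$ is finitely presented (Stacks, Tag 053E). Applied to the image, this shows that $N$ is finitely generated. Applied to $N$, it shows that $N$ is finitely presented.

Let $\Bbbk$ be the residue field of any prime of $B$. Since the image is $B$-flat, $N\otimes_B\Bbbk$ embeds in $(A\otimes\Bbbk)^{2k}$. It is thus torsion-free over a Dedekind domain, hence flat. By the fiberwise criterion (Stacks, Tag 00R7), a finitely presented $T$-module that is flat over $B$ and flat on every fiber is flat over $T$. So $N$ is flat and finitely presented, hence projective.

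*The factorization.* Choose a surjection $G:T^r\to N$ and a section $S:N\to T^r$. Since $\epsilon T^k\subset N$, the map $S$ is given by a matrix over $T_R$, and $GS=I$. The idempotent $SG$ has entries in $T$. Put $Y=I-SG$. Then $GY=0$, so $GHG^\top=F$.

The matrix $P^{-1}G$ has entries in $O$, by the definition of $N$. So does $SP$, because each column of $P$ lies in $N$ after multiplication by an element of $T\setminus\mathfrak mT$. Thus $SFS^\top=(SP)\Delta(SP)^\top$ has entries in $O\cap T_R=T$, and so does $H$.

Finally, reduce modulo $\mathfrak mO$, denoting reductions by bars. Since $(P^{-1}G)(SP)=I$, the columns of $X=\overline{SP}$ form a basis of the image of $\overline{SG}$. Write $\bar Y=ZM$, where the columns of $Z$ form a basis of the kernel of $\overline{SG}$ and $M$ has full row rank. Then
$$\bar H=[X\ \ Z]\operatorname{diag}(\bar\Delta,MM^\top)[X\ \ Z]^\top.$$
The matrix $MM^\top$ is invertible because the residue field is formally real. So $\bar H$ is invertible. □

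**Proof of Theorem 4.** Normalizing the tuples and taking the closure, we may assume that $\Gamma$ is compact. Pass to the normalizations of the irreducible curves in its Zariski closure. Then $\Gamma$ is a finite union of points and images of compact arcs on smooth affine curves. Subdivide so that each arc has a Nash parametrization by $\mathbb I$.

Finite intersections of shadows are shadows, so we may treat one arc. The coordinate ring $A$ of its curve then consists of Nash functions.

Let $\mathcal F$ be a finite-dimensional space of symmetric matrices over $A$ that contains $I$. Let $\mathcal P$ be the set of its elements that are positive definite on $\mathbb I$. It suffices to prove that $\mathcal P\subset\Sigma(W)$ for some $W$. By closedness, the positive semidefinite elements of $\mathcal F$ then form the shadow $\mathcal F\cap\Sigma(W)$.

Call a semialgebraic subset of $\mathcal F$ *good* if it lies in some $\Sigma(W)$. Finite unions of good sets are good. Suppose $\mathcal P$ is not good. By the compactness theorem of first-order logic, there are a real closed field $R\supset\mathbb R$ and an $F$ in the $R$-extension of $\mathcal P$ that lies in the $R$-extension of no good set.

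Apply Lemma 12 to $F$. The matrix $H=SFS^\top+YY^\top$ is positive semidefinite at every point of the $R$-extension of $\mathbb I$. Choose a finite-dimensional $V\subset A$ such that $G$ and $H$ have entries in $V\otimes R$. Let $H_0$ be the reduction of $H$ modulo $\mathfrak m$, and let $\mathcal B$ be the ball of Lemma 11. The semialgebraic set
$$\mathcal F\cap\{G'H'G'^\top:\ G'\in V^{k\times r},\ H'\in\mathcal B,\ H'\succeq0\text{ on }\mathbb I\}$$
is good by that lemma. Its $R$-extension contains $F$, since $H-H_0$ is infinitesimal. This contradiction proves the first assertion.

Now let $\mathcal M$ be ruled. A form $Q$ is nonnegative on $\mathcal M$ exactly when $\Pi_EQ\Pi_E\succeq0$ for every subspace $E$ of the family, where $\Pi_E$ is the orthogonal projector. So these forms make up a shadow.

Duals of shadows are shadows (Gouveia & Netzer, 2011). Hence $\mathcal D=\operatorname{cone}\{bb^\top:b\in\mathcal M\}$ is a shadow, and minimizing over $\{X\in\mathcal D:\operatorname{tr}X=1\}$ solves (OR²-WLS) exactly. For (OR²-TLS), use one block $X_\theta\in\mathcal D$ for each $\theta\in\{0,1\}^L$, with $\sum_\theta\operatorname{tr}X_\theta=1$. □

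### B.3 Proof of the Classification

**Lemma 13.** *Let $\mathcal Q$ be a space of real quadratic forms of rank at most two whose common kernel has codimension at least three. Then all its forms share a real linear factor.*

*Proof.* The space contains a form of rank two, since two non-proportional forms of rank one add up to one. Write it as $\operatorname{diag}(G,0)$ with $G$ of size two.

Add a small multiple of any $\begin{bmatrix}*&M\\M^\top&C\end{bmatrix}\in\mathcal Q$. The Schur complement must vanish, which gives $C=0$ and $M^\top G^{-1}M=0$. By the hypothesis on the kernel, some $M$ is nonzero. So $G$ is indefinite, and we may take it to be the form $x_1x_2$.

The columns of each $M$ then lie on one coordinate axis. A vector space is not a union of two proper subspaces, so this is the same axis for all $M$, say the first. Every form is therefore $x_1\mu+ax_2^2$ with $\mu$ linear.

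When $M\ne0$, the forms $x_1,x_2,\mu$ are independent, so $a=0$. Such elements are dense in $\mathcal Q$, so $a=0$ always. □

**Proof of Theorem 1.** (i) clearly implies (ii).

Assume (iii). Ruled sets are covered by Theorem 4. For a quadric $b^\top Qb=0$, we have $\mathcal D=\{X\succeq0:\langle Q,X\rangle=0\}$ (Sturm & Zhang, 2003), and the last step of that proof applies. So (i) holds.

Assume (ii), and that $\mathcal M$ is not a quadric. By Zariski density, no component of $\mathcal M^\circ$ lies in a $d$-dimensional quadric. By Theorem 3, no $\mathcal Q_p$ with $p\in\mathcal M^\circ$ contains an indefinite form of rank at least three.

Let $\Omega\subset\mathcal M^\circ$ be a dense open semialgebraic set on which $r_p\ge3$ and $\dim\mathcal Q_p$ is locally constant.

*Step 1: $\dim\mathcal Q_p\ge2$ on $\Omega$.* Otherwise Lemma 10(a) and Zariski density show that $\mathcal M$ has codimension one. Its second fundamental form then has rank at least three on $\Omega$, so it is semidefinite there. By continuity it is semidefinite on $\mathcal M^\circ$. This case was excluded.

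*Step 2: the forms share a linear factor.* For $p\in\Omega$, the set $\mathcal Q_p\setminus\{0\}$ is connected. Its positive semidefinite and negative semidefinite parts are disjoint, closed, and exchanged by a change of sign. So the indefinite forms make up a nonempty open set.

These forms have rank at most two, and hence so does every form in $\mathcal Q_p$. By Lemma 13,
$$\mathrm{II}(X,Y)=\lambda(X)JY+\lambda(Y)JX$$
for a nonzero functional $\lambda$ and a linear map $J$ into the normal space.

The hyperplane $\mathcal H_p=\ker\lambda$ is unique, because $\dim\mathcal Q_p\ge2$. It depends semialgebraically on $p$, so it is smooth after shrinking $\Omega$ to a dense open subset. Since $r_p\ge3$, the map $J$ has rank at least two on $\mathcal H_p$.

*Step 3: $\mathcal H$ is tangent to great spheres.* For sections $X,Y,Z$ of $\mathcal H$, put $\beta(X,Y)=\lambda(\nabla_XY)$, which is tensorial. Since $\mathrm{II}$ vanishes on $\mathcal H$,
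$$(\nabla_X\mathrm{II})(Y,Z)=-\beta(X,Y)JZ-\beta(X,Z)JY.$$
By the Codazzi equation this is symmetric in $X$ and $Y$. Taking $Z=Y$ gives
$$\big(2\beta(X,Y)-\beta(Y,X)\big)JY=\beta(Y,Y)JX.$$
For generic $X,Y$, the vectors $JX$ and $JY$ are independent. So $2\beta(X,Y)=\beta(Y,X)$ identically, which forces $\beta=0$.

Thus $\mathcal H$ is integrable, and its leaves are totally geodesic in the sphere. The leaf through $p$ is an open part of the unit sphere of $E_p=\mathbb Rp\oplus\mathcal H_p$.

*Step 4: $\mathcal M$ is ruled.* By Zariski density, $E_p\subset\mathcal V$. The smooth points of $\mathcal V$ are dense in $E_p$, since $p$ is one of them. So $E_p\cap\mathbb S^{D-1}\subset\mathcal M$.

The semialgebraic map $p\mapsto E_p$ is constant on leaves, so its image has dimension at most one. Let $\Gamma$ be the closure of this image. The union of the great spheres in $\Gamma$ is compact, lies in $\mathcal M$, and contains $\Omega$. It therefore equals $\mathcal M$. □

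**Proof of Corollary 2.** By Ferus (1970), a compact connected $d$-dimensional submanifold of a sphere with Gauss rank $r\ge1$ satisfies $d-r<r$. No component of $\mathcal M$ is a great sphere, since $\mathcal V$ is not linear. So $d\ge4$ gives $r\ge3$. Codimension at least two excludes hypersurfaces and quadrics, and Theorem 1 applies. □

### B.4 Proof for the Essential Manifold

**Proof of Theorem 6.** For fixed $R$, the matrices $[t]_\times R$ form a subspace. So $\mathcal M_E(\mathcal R)$ is ruled if $\dim\mathcal R\le1$, and Theorem 4 applies.

Let $\dim\mathcal R\ge2$. Take a generic $(t,R)$ with $R$ in a top-dimensional stratum. The map $(t,R)\mapsto[t]_\times R$ is an immersion. So near the image point $p$, the model set is a manifold parametrized by that stratum and $t$, and $\xi$ is smooth.

We drop the factor $1/\sqrt2$. Rotate both camera frames so that $t=e_3$ and $R$ is the rotation by $-90^\circ$ about $e_3$. Then $p=\operatorname{diag}(1,1,0)$. Write nearby essential matrices as
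$$E=\begin{bmatrix}A&u\\v^\top&E_{33}\end{bmatrix},\qquad\psi:=E_{12},$$
with local coordinates $(\psi,u,v)$. The identities $\det E=0$ and $EE^\top E=E$ give
$$E_{33}=v^\top A^{-1}u,\qquad A+A^\top=(2-\psi^2)I-uu^\top-vv^\top+\text{cubic terms}.\tag{2}$$

*A hypersurface.* A variation of $t$ together with $\dot R=R[\omega]_\times$ gives $\psi=-\omega_3$ and $u_2-v_1=-\omega_1$ to first order.

If $\dim\mathcal R=2$, the admissible $\omega$ form a plane. For generic $t$, its normal is neither parallel nor orthogonal to $e_3$. Rotating both frames about $e_3$, we may make the second coordinate of the normal zero. The model set is then a hypersurface of the essential manifold, with tangent equation
$$\psi=a(u_2-v_1),\qquad a\ne0.\tag{3}$$
If $\dim\mathcal R=3$, the correspondence $((0,1,1),(-1,0,1))$ cuts out such a hypersurface, with $a=-1$.

*A cusp.* The correspondences $((1,0,1),(0,1,0))$ and $((1,1,2),(-1,1,0))$ together impose
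$$v_2=-\psi,\qquad2v_1=E_{22}-E_{11}-E_{12}-E_{21}.$$
On the hypersurface they define a surface with coordinates $(u_1,\psi)$. By (2) and (3), $v_1=0$ and $u_2=\psi/a$ to first order. So $E_{33}$ begins with $-\psi^2/a$ on this surface.

On the curve $\psi=0$, (2) gives $v_1=u_1^2/4+O(u_1^3)$, and hence $E_{33}=u_1^3/4+O(u_1^4)$. The correspondence $(e_3,e_3)$ imposes $E_{33}=0$. By (C), these three or four correspondences define a section with a cusp at $p$. Let $h$ be the sum of their squared residuals.

*The remaining data.* Take the seven correspondences $(e_i,e_j)$ with $(i,j)\ne(1,1),(2,2)$, together with $(e_1+e_2,e_1-e_2)$. Their common zero set is $\mathbb Rp$.

Write $q_\delta=O_\delta\,p\,O_\delta'^\top$ with rotations tending to the identity. Rotate the eight correspondences by $(O_\delta,O'_\delta)$, and let $g_\delta$ be the sum of their squared residuals.

The form $wh+g_\delta$ is the cost of at most twelve weighted correspondences, with lengths absorbed in the weights. We reach exactly twelve by splitting a weight if needed. Lemmas 7(b) and 8 give $\operatorname{opt}>0$ and $\operatorname{relax}\le O(\delta)\operatorname{opt}$. □

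### B.5 Proof for Convex Hypersurfaces

**Proof of Proposition 5.** Let $f(x)$ be the cost at $(1,x)$, and put $m=\min_{\partial K}f$. Since $\|(1,x)\|$ is bounded above and below on $\partial K$, it suffices to find $s>0$ and a space $W$ of functions on $\partial K$ with $f-s^2m\in\Sigma(W)$ for every input. The moment relaxation dual to these certificates then has finite ratio.

Let $n_p$ be the inward unit normal at $p\in\partial K$. For small $\rho>0$, a single $W$ containing the affine functions certifies the following three families.

1. *Affine functions that are nonnegative on $K$.* Indeed, $K$ is a spectrahedral shadow (Helton & Nie, 2009), and Lemma 7(a) applies.
2. *The functions $\|x-p-\rho n_p\|^2-\rho^2$.* Taylor expansion of $g$ at $p$ writes such a function on $\partial K$ as $(x-p)^\top(I+\rho\sum_\alpha\mu_\alpha(x)H_\alpha(p))(x-p)$. Here the $\mu_\alpha$ are finitely many fixed polynomials with $|\mu_\alpha|\le1$ on $K$, and the $H_\alpha(p)$ are bounded symmetric matrices. Use the identity $\|H\|I+\mu H=\frac12\sum_\pm(1\pm\mu)(\|H\|I\pm H)$.
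3. *The functions $\|x-a\|^2-\rho^2$*, where $a$ runs over a finite $\rho/2$-net of the points of $K$ at distance at least $\rho$ from $\partial K$. Add their square roots to $W$.

The convex set $\mathcal E=\{f<m\}$ misses $\partial K$. If it misses $K$, linearize $f$ at its minimizer on $K$. Then $f-m$ is a sum of squares of affine functions plus a member of family 1.

Otherwise $\mathcal E$ is an ellipsoid inside $K$, with center $x_0$. We claim that shrinking it about $x_0$ by a fixed factor $s$ puts it inside a ball from family 2 or 3. This is clear if $\operatorname{dist}(x_0,\partial K)\ge\rho$.

If not, write $x_0=p+\epsilon n_p$ with $\epsilon<\rho$. For $x_0\pm v\in K$, the supporting hyperplane at $p$ gives $|\langle n_p,v\rangle|\le\epsilon$. Positive curvature gives $\|v\|^2\le C\epsilon$ with a uniform $C$. Hence, for small fixed $s$,
$$\|x_0+sv-p-\rho n_p\|^2-\rho^2\le\epsilon(-\rho+4s\rho+Cs^2)<0,$$
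which proves the claim.

Since $f\ge0$, the shrunken ellipsoid contains $\{f<s^2m\}$. So $f\ge s^2m$ outside the ball. By the S-lemma, $f-s^2m$ is a nonnegative multiple of the ball's defining function plus a sum of squares of affine functions. □
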